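# A Short Proof of Mutual Perceptron Convergence for Multiple Agents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents that learn only from one another have no target concept against which to measure their progress. Wang and Gasser proved that their *mutual perceptron algorithm* nevertheless converges after finitely many mistakes, provided that an upper margin bound $\beta$ and a lower margin bound $\gamma$ satisfy $\beta/\gamma\le 3/2$. This paper proves their theorem by expanding two squares. The proof measures every agent's distance from one fixed point, whose position cancels out of the calculation, and it needs no lemmas or case distinctions. It also removes the condition on $\beta$ and improves the mistake bound for $N$ agents by a factor of $N/2$.

**Categories and Subject Descriptors**

I.2.11 [**Distributed Artificial Intelligence**]: Multiagent systems; I.2.6 [**Artificial Intelligence**]: Learning

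**Keywords**

Mutual learning, Perceptron algorithm, Mistake bound, Potential function

## 1. INTRODUCTION

A population of agents can communicate only if its members label things in the same way. Wang and Gasser [7] asked whether such agreement can arise without any authority, through pairwise corrections alone. Their main result, Theorem 2 of [7], gives a positive answer for linear threshold concepts. If instances have norm at most $\kappa$, margins lie between $\gamma>0$ and $\beta$, and $\beta/\gamma\le 3/2$, then their algorithm with learning rate $\gamma/(2\kappa^2)$ converges after at most

$$\frac{\kappa^2}{\gamma^2}\,\Delta_\sigma$$

mistakes. Here $\Delta_\sigma$ is the initial sum of squared distances between the agents' weight vectors.

Their proof, the only earlier one known to us, follows all the pairwise distances. It has four parts:

1. a lemma on the distance between teacher and learner;
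2. a lemma on how much an update reduces the distance to a bystander;
3. a lemma on how much an update can increase the distance to a bystander;
4. a division of the bystanders by label, with a count that uses $\beta/\gamma\le3/2$ to offset the increases.

The proof in Section 4.3 replaces these four parts with one calculation, about as long as the proof of the first lemma alone.

## 2. FRAMEWORK OF MUTUAL LEARNING

There are $N\ge2$ agents. An *instance* is a vector $x\in\mathbb R^n$. Agent $i$ holds a *weight vector* $w_i\in\mathbb R^n$, which represents the *concept*

$$f_i(x)=\operatorname{sgn}(w_i\cdot x),$$

where $\operatorname{sgn}(s)=1$ for $s>0$ and $\operatorname{sgn}(s)=-1$ for $s\le0$. Norms are Euclidean.

### 2.1 Comments

**Meaning of convergence**

As in [7, Theorem 1 and Section 4.1], the population *converges to a shared concept* if, from some round on, no mistake occurs and so no concept changes. Corollary 1 below turns this into agreement of the final labelings under random play.

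**Closely related work: interacting perceptrons**

Metzler, Kinzel and Kanter [4] studied the same update for two perceptrons, and a variant on a ring, with Gaussian inputs in the limit of large dimension. They observed that the updates are equal and opposite, so that the sum of the weight vectors is conserved. Our proof rests on the same symmetry. They used it to describe stationary states rather than to bound mistakes.

**Closely related work: distributed averaging**

The sum of squared deviations from the mean is a standard potential in the analysis of averaging and quantized consensus; see, for example, [3, 5]. We borrow that potential. The contribution here is its application to the theorem of [7].

## 3. THE SINGLE-AGENT ARGUMENT

Ridgway's proof of the classical perceptron convergence theorem [6] fixes a suitably scaled separating vector and shows that every mistake lowers the learner's squared distance from it by at least a fixed amount. The proof is presented by Block and Levin [2], and Bauschke and Tung [1] recently extended it to convex inequalities.

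We follow this pattern, although we use none of these results. With several agents there is no separating vector to fix. Because teacher and learner take opposite steps, however, *any* fixed vector will serve.

## 4. CONVERGENCE FOR MULTIPLE AGENTS

### 4.1 The Learning Game

The initial weight vectors are arbitrary. Each round proceeds as follows.

1. Two distinct agents are selected, a teacher $T$ and a learner $L$.
2. The teacher presents an instance $x$, whose label is $y=f_T(x)$.
3. The learner predicts $f_L(x)$. The round is a *mistake* if $f_L(x)\ne y$.

In [7] the pair and the label are chosen at random. Theorem 1 holds however the choices are made.

### 4.2 The Mutual Perceptron Algorithm

Weights change only after a mistake, and then only for the two participants:

$$w_T\leftarrow w_T-u,\qquad w_L\leftarrow w_L+u,\qquad\text{where } u=\lambda yx. \tag{1}$$

The learning rate is $\lambda=\gamma/(2\kappa^2)$, as in [7], with $\gamma,\kappa>0$ the constants in the assumptions below.

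### 4.3 Proof of Convergence

**Assumption 1.** On every mistake, $\|x\|\le\kappa$.

**Assumption 2.** On every mistake, the teacher's margin satisfies $y\,w_T\cdot x\ge\gamma$.

These are implied by Assumptions 1 and 2 of [7]. Assumption 3 of [7], the upper margin bound $\beta$, is not needed.

**Definition 1.** The *initial total distance* is $\Delta_\sigma=\sum_{i<j}\|w_i-w_j\|^2$, evaluated before the first round. (Summing over ordered pairs instead would only enlarge the bounds.)

**Theorem 1.** *Under Assumptions 1 and 2, the population converges to a shared concept after at most*

$$\frac2N\cdot\frac{\kappa^2}{\gamma^2}\,\Delta_\sigma$$

*mistakes.*

**Proof.** Let $c$ be the mean of the initial weight vectors, and let $E=\sum_i\|w_i-c\|^2$. Only mistakes change $E$. On a mistake we have $y\,w_T\cdot x\ge\gamma$ and $y\,w_L\cdot x\le0$, so $u\cdot(w_T-w_L)\ge\lambda\gamma$. By (1), the change in $E$ is

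$$
\begin{aligned}
-2u\cdot(w_T-c)+2u\cdot(w_L-c)+2\|u\|^2
&=-2u\cdot(w_T-w_L)+2\|u\|^2\\
&\le-2\lambda\gamma+2\lambda^2\kappa^2=-\frac{\gamma^2}{2\kappa^2}.
\end{aligned}\tag{2}
$$

Since $E\ge0$, there are at most $2\kappa^2E_0/\gamma^2$ mistakes, where $E_0$ is the initial value of $E$. Finally, the initial vectors $v_i=w_i-c$ sum to zero, so

$$\Delta_\sigma=\sum_{i<j}\|v_i-v_j\|^2=N\sum_i\|v_i\|^2-\Big\|\sum_i v_i\Big\|^2=NE_0.\qquad\square$$

Since $N\ge2$, this proves Theorem 2 of [7], including its mistake bound, for the same algorithm and learning rate. Nothing below is needed for that theorem.

### 4.4 Analysis of the convergence condition

Why does the condition $\beta/\gamma\le3/2$ disappear?

Calculation (2) holds for every fixed $c$, and in particular for the weight vector $w_i$ of a bystander. The sum

$$\|w_T-w_i\|^2+\|w_L-w_i\|^2$$

therefore decreases on every mistake, whatever the bystander's label. The bystander enters the change of the first summand through $+2u\cdot w_i$ and that of the second through $-2u\cdot w_i$. Lemmas 2 and 3 of [7] estimate the two summands separately, which requires both an upper and a lower bound on margins. When the summands are added first, these terms cancel.

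This is consistent with the simulation in [7, Section 4.5], which converged with $\beta/\gamma=48$.

### 4.5 Discussion

First, under random play, the end of mistakes implies that the agents' labelings agree.

**Corollary 1.** *Suppose that each round uses fresh randomness to choose the ordered pair $(T,L)$ uniformly and to draw $x$ from a distribution $\mu_{w_T}$ determined by the teacher's current weights. Under Assumptions 1 and 2, with probability one the final weights satisfy*

$$\mu_{w_i}\{x: f_i(x)\ne f_j(x)\}=0\qquad\text{for all } i,j.$$

*In particular, if every instance has positive probability under some final $\mu_{w_i}$, then $f_1=\dots=f_N$ on the whole instance space.*

**Proof.** Fix $k\ge0$ and condition on the history up to the $k$th mistake, if it occurs ($k=0$ means the start). Until the next mistake, the rounds are independent trials with a common mistake probability $p$. If $p>0$, another mistake occurs almost surely. The event that there are exactly $k$ mistakes and the final state has $p>0$ is therefore null. By Theorem 1 and a union over $k$, the final state has $p=0$ almost surely. But $p$ is the average of the displayed quantities over all $i\ne j$. □

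Agreement on the whole space requires some such coverage, even under the hypotheses of [7]. Take the instance space $\{\pm(1,0),\pm(0,1)\}$ and two agents with weights $(1,1)$ and $(1,-1)$, so that $\beta=\gamma=1$. If they only exchange $\pm(1,0)$, they never make a mistake, yet they disagree on $(0,1)$.

Second, under Assumptions 1 and 2 the constant $2/N$ is best possible for every $N$. Take $n=1$ and $\gamma=\kappa=1$. Give the teacher weight $1$, the learner weight $0$, and all other agents weight $1/2$. Then $\Delta_\sigma=1+(N-2)/2=N/2$, so Theorem 1 allows one mistake, and the instance $x=1$ produces it.

Third, the learning rate need not be tuned exactly. For any $0<\lambda<\gamma/\kappa^2$, the inequality in (2) bounds the number of mistakes by

$$\frac{\Delta_\sigma}{2N\lambda(\gamma-\lambda\kappa^2)}.$$

At $\lambda=\gamma/\kappa^2$ convergence can fail. In the last example the update then exchanges the weights $1$ and $0$, so the same mistake can be repeated forever with the roles alternating.

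## 5. CONCLUSION AND FUTURE WORK

The mutual perceptron algorithm converges because every mistake lowers the population's total squared distance from any fixed point by at least $\gamma^2/(2\kappa^2)$. This requires only bounded instances and a lower bound on the teacher's margin. The argument depends on the two updates being additive and opposite. Mutual versions of multiplicative rules such as Winnow would need a different potential, and are not treated here.
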